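# A short proof of strong convergence of the hybrid method for nonexpansive mappings and semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Nakajo and Takahashi: for a nonexpansive self-mapping, with a fixed point, of a closed convex set in a real Hilbert space, the hybrid method with parameters $\alpha_n\in[0,a]$, $a<1$, converges strongly to the fixed point nearest to the initial point. The proof uses no weak convergence. It rests on one elementary inequality, which yields both the metric projection and the limit of the iterates. The same argument gives their theorems on the proximal point algorithm and on nonexpansive semigroups, under their hypotheses.

*Keywords:* Nonexpansive mapping; Nonexpansive semigroup; Hybrid method; Metric projection; Asymptotic center

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Suppose that $T:C\to C$ is nonexpansive, i.e., $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$, and that its set $F(T)$ of fixed points is nonempty. Following Solodov and Svaiter [13], Nakajo and Takahashi [11] studied the iteration

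$$
\begin{cases}
x_0\in C,\\
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_n=\{z\in C\mid \|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C\mid (x_n-z,\,x_0-x_n)\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{cases}\tag{1}
$$

where $0\le\alpha_n\le a<1$ and $P$ denotes the metric projection. Their main theorem states that $\{x_n\}$ converges strongly to $P_{F(T)}(x_0)$. Schemes of this type go back to Haugazeau [6].

The shortest proofs known to us are those along the lines of Bauschke and Combettes [3] and Martinez-Yanes and Xu [9]; see also [7, Theorem 3.1]. Like the original proof, they first show that $\|Tx_n-x_n\|\to0$. They then use four further ingredients:

- the closedness and convexity of $F(T)$, to define the expected limit;
- weak compactness, to extract weak cluster points in $C$;
- Opial's condition or the demiclosedness principle, to show that these points are fixed;
- weak lower semicontinuity of the norm and a Kadec–Klee argument, to identify them and pass to strong convergence.

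Bauschke, Chen and Wang [2] avoided weak convergence for a variant of the shrinking projection method [14]. Their argument needs nested sets, and the sets $C_n\cap Q_n$ in (1) need not be nested.

Our aim is to prove the theorem without any of these four ingredients. Every proof needs the projection theorem, since (1) is defined by it. The usual proof of the projection theorem still works when the squared distance to a point is replaced by $\varphi(z)=\limsup_n\|x_n-z\|^2$. It then produces a point $c\in C$ with

$$\varphi(c)+\|z-c\|^2\le\varphi(z)\qquad(z\in C).$$

Two substitutions finish the proof: $z=Tc$ shows that $Tc=c$, and $z=x_0$ shows that $x_n\to c$. We also apply the argument to the proximal point algorithm and to nonexpansive semigroups.

The point $c$ is Edelstein's asymptotic center [4], and the first substitution is the classical reason why it is a fixed point [4,5]. Asymptotic centers also underlie the notion of $\Delta$-convergence, which replaces weak convergence in geodesic versions of the hybrid method; see, e.g., [8]. The elementary estimates in Lemma 3.1 and in (7) are those of [11]. Our contribution is the observation that the second substitution gives strong convergence of the whole sequence at once. We have not seen it used for (1).

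## 2. Preliminaries

We write $(\cdot,\cdot)$ for the inner product of $H$ and $\to$ for convergence in norm. The index $n$ runs over the nonnegative integers. If a set $K\subset H$ has exactly one point nearest to $x$, we denote that point by $P_K(x)$. For $y,w\in H$, the set $\{z\in C\mid\|y-z\|\le\|w-z\|\}$ is closed and convex, because $\|y-z\|^2-\|w-z\|^2$ is a continuous affine function of $z$.

The next lemma is a known fact about strongly convex functions and asymptotic centers; see [1,4,5]. It is the only tool needed for the main theorem, and we prove it in full.

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed and convex, let $\{w_n\}\subset H$ be bounded, and put $\varphi(z)=\limsup_n\|w_n-z\|^2$. Then there is $c\in K$ such that*

$$\varphi(c)+\|z-c\|^2\le\varphi(z)\qquad(z\in K).\tag{2}$$

**Proof.** Put $m=\inf_K\varphi$. For $u,v\in K$ and $0<t<1$, taking upper limits in the identity

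$$\|w_n-(1-t)u-tv\|^2+t(1-t)\|u-v\|^2=(1-t)\|w_n-u\|^2+t\|w_n-v\|^2$$

gives

$$m+t(1-t)\|u-v\|^2\le(1-t)\varphi(u)+t\varphi(v).\tag{3}$$

By (3) with $t=1/2$, a minimizing sequence for $\varphi$ in $K$ is Cauchy. Its limit $c\in K$ satisfies $\varphi(c)=m$, since $\sqrt\varphi$ is 1-Lipschitz. With $u=c$ and $v=z$, (3) becomes $(1-t)\|z-c\|^2\le\varphi(z)-\varphi(c)$. Let $t\downarrow0$. $\square$

For a constant sequence $w_n=x$, this is the projection theorem: $P_K(x)$ exists and

$$\|P_K(x)-x\|^2+\|z-P_K(x)\|^2\le\|z-x\|^2\qquad(z\in K).\tag{4}$$

The remaining notions are needed only for Theorems 3.4 and 4.1. If $A\subset H\times H$ is maximal monotone and $r>0$, then by Minty's theorem [10] the resolvent $J_r=(I+rA)^{-1}$ is a nonexpansive mapping defined on all of $H$. By definition, $y=J_rw$ if and only if $(w-y)/r\in Ay$. In particular, $F(J_r)=A^{-1}0$.

A nonexpansive semigroup on $C$ is a family $\mathcal S=\{T(s)\mid s\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$ for $s,t\ge0$, and each orbit $s\mapsto T(s)x$ is continuous. Its set of common fixed points is written $F(\mathcal S)$.

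## 3. Strong convergence for nonexpansive mappings

Let $\mathcal T$ be a family of nonexpansive self-mappings of $C$ whose set $F$ of common fixed points is nonempty. For the main theorem, $\mathcal T=\{T\}$. Start from $x_0\in C$. Given $x_n$, let $C_n$ be any closed convex set with $F\subset C_n\subset C$, and put

$$Q_n=\{z\in C\mid(x_n-z,\,x_0-x_n)\ge0\},\qquad x_{n+1}=P_{C_n\cap Q_n}(x_0).\tag{5}$$

The set $Q_n$ is closed and convex. Expanding $\|(z-x_n)+(x_n-x_0)\|^2$ shows that, for $z\in C$,

$$z\in Q_n\iff\|x_n-x_0\|^2+\|z-x_n\|^2\le\|z-x_0\|^2.\tag{6}$$

**Lemma 3.1.** *The sequence $\{x_n\}$ in (5) is well defined and bounded, $F\subset Q_n$ for all $n$, and $\|x_{n+1}-x_n\|\to0$.*

**Proof.** We have $F\subset C=Q_0$. If $F\subset Q_n$, then $C_n\cap Q_n$ contains $F$, so $x_{n+1}$ is defined. By (4) and (6), $C_n\cap Q_n\subset Q_{n+1}$, which completes the induction.

Put $d_n=\|x_n-x_0\|^2$. By (6) with a fixed $z\in F$, the sequence $\{d_n\}$ is bounded. By (6) with $z=x_{n+1}$, we have $\|x_{n+1}-x_n\|^2\le d_{n+1}-d_n$. Thus $\{d_n\}$ is nondecreasing and convergent, and $\|x_{n+1}-x_n\|\to0$. $\square$

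**Lemma 3.2.** *If $\|Tx_n-x_n\|\to0$ for each $T\in\mathcal T$, then $x_n\to P_F(x_0)$.*

**Proof.** Apply Lemma 2.1 with $K=C$ and $w_n=x_n$. For $T\in\mathcal T$,

$$\|x_n-Tc\|\le\|x_n-Tx_n\|+\|x_n-c\|,$$

so $\varphi(Tc)\le\varphi(c)$. Hence (2) with $z=Tc$ gives $Tc=c$.

Thus $c\in F\subset Q_n$, and $\|x_n-x_0\|\le\|c-x_0\|$ for all $n$ by (6). Now (2) with $z=x_0$ gives

$$\varphi(c)+\|x_0-c\|^2\le\varphi(x_0)\le\|x_0-c\|^2.$$

So $\varphi(c)=0$, that is, $x_n\to c$.

For $z\in F$, letting $n\to\infty$ in (6) gives $\|c-x_0\|^2+\|z-c\|^2\le\|z-x_0\|^2$. Hence $c$ is the unique point of $F$ nearest to $x_0$. $\square$

We can now prove the main theorem [11, Theorem 3.4].

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of $H$, let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $0\le\alpha_n\le a<1$. Then the sequence (1) is well defined and $x_n\to P_{F(T)}(x_0)$.*

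**Proof.** For $u\in F(T)$,

$$\|y_n-u\|\le\alpha_n\|x_n-u\|+(1-\alpha_n)\|Tx_n-u\|\le\|x_n-u\|.$$

So $F(T)\subset C_n$, and (1) is a case of (5). From $x_{n+1}\in C_n$ and Lemma 3.1,

$$(1-a)\|Tx_n-x_n\|\le\|y_n-x_n\|\le\|y_n-x_{n+1}\|+\|x_{n+1}-x_n\|\le2\|x_{n+1}-x_n\|\to0.\tag{7}$$

Lemma 3.2 gives the conclusion. $\square$

The same two lemmas yield the result on the proximal point algorithm [11, Theorem 3.5].

**Theorem 3.4.** *Let $A\subset H\times H$ be maximal monotone with $A^{-1}0\ne\emptyset$. Let $r_n>0$ and $f_n\in H$ satisfy $\liminf_nr_n>0$ and $\|f_n\|\to0$. Starting from $x_0\in H$, define $\{x_n\}$ by (5) with $C=H$ and*

$$y_n=J_{r_n}(x_n+f_n),\qquad C_n=\{z\in H\mid\|y_n-z\|\le\|x_n+f_n-z\|\}.$$

*Then $\{x_n\}$ is well defined and $x_n\to P_{A^{-1}0}(x_0)$.*

**Proof.** Take $\mathcal T=\{J_1\}$, so that $F=A^{-1}0$. Since $J_{r_n}$ is nonexpansive and fixes each point of $F$, we have $F\subset C_n$. From $x_{n+1}\in C_n$ and Lemma 3.1,

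$$\|y_n-x_n\|\le2\|x_{n+1}-x_n\|+\|f_n\|\to0.$$

Hence $v_n=(x_n+f_n-y_n)/r_n\to0$. As $v_n\in Ay_n$, we have $y_n=J_1(y_n+v_n)$, and therefore

$$\|J_1x_n-x_n\|\le\|x_n-y_n-v_n\|+\|y_n-x_n\|\to0.$$

Lemma 3.2 gives the conclusion. $\square$

## 4. Strong convergence for nonexpansive semigroups

Let $\mathcal S$ be a nonexpansive semigroup on a nonempty closed convex set $C\subset H$. For positive numbers $t_n$, consider the iteration (1) with $y_n$ replaced by

$$y_n=\alpha_nx_n+(1-\alpha_n)m_n,\qquad m_n=\frac1{t_n}\int_0^{t_n}T(s)x_n\,ds.\tag{8}$$

In [11, Theorem 4.1], its convergence is proved for $t_n\to\infty$ by means of a lemma of Shimizu and Takahashi [12]. The proof below does not use that lemma. It needs only $\inf_nt_n>0$, which includes the case $t_n\to\infty$.

**Theorem 4.1.** *Suppose that $F(\mathcal S)\ne\emptyset$, $0\le\alpha_n\le a<1$ and $\tau=\inf_nt_n>0$. Then the sequence defined by (1) with (8) is well defined and $x_n\to P_{F(\mathcal S)}(x_0)$.*

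**Proof.** Take $\mathcal T=\{T(h)\mid0\le h\le\tau/2\}$. Every $T(s)$ is a power of a member of $\mathcal T$, so $F=F(\mathcal S)$. For $u\in F$,

$$\|T(s)x_n-u\|\le\|x_n-u\|\qquad(s\ge0).\tag{9}$$

Hence $\|m_n-u\|\le\|x_n-u\|$, and so $u\in C_n$. Thus Lemma 3.1 applies, and (7) with $m_n$ in place of $Tx_n$ gives $\|m_n-x_n\|\to0$.

Fix $u\in F$ and put

$$g_n(s)=\|T(s)x_n-x_n\|,\qquad\varepsilon_n=\frac1{t_n}\int_0^{t_n}g_n(s)\,ds.$$

Squaring and expanding (9), we find $g_n(s)^2\le2(x_n-T(s)x_n,\,x_n-u)$. By the Cauchy–Schwarz inequality and the boundedness of $\{x_n\}$,

$$\varepsilon_n^2\le\frac1{t_n}\int_0^{t_n}g_n(s)^2\,ds\le2(x_n-m_n,\,x_n-u)\to0.$$

Now let $0\le h\le\tau/2$. For $s\ge0$,

$$g_n(h)\le\|T(h)x_n-T(h)T(s)x_n\|+\|T(s+h)x_n-x_n\|\le g_n(s)+g_n(s+h).$$

Average this over $0\le s\le t_n/2$. Since $s+h\le t_n$ on that interval, we obtain

$$\|T(h)x_n-x_n\|=g_n(h)\le4\varepsilon_n\to0.$$

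Lemma 3.2 gives the conclusion. $\square$
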